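# Limits of Derivative-Free Krasovskii Passivity Based Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krasovskii passivity based controllers inject damping without knowing the drift of the plant, but they use the derivative of the measured state. We study when this derivative can be avoided, for plants that are differentially passive with a constant metric and may have unmeasured states. Consider finite-dimensional, time-invariant $C^2$ controllers with a stabilizable and detectable linearization, at points where the input vector fields are independent. For one input, if the passive output has no integrating factor, every such controller with a nonzero transfer function has a periodic oscillation in feedback with some strictly passive bilinear plant. Eight unmeasured states suffice, whatever the order of the controller. For any number of inputs, damping of full rank without small oscillations is locally possible exactly when the Frobenius condition holds. One time delay removes the obstruction and gives global convergence for all strictly passive plants of the class.

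## I. Introduction

Passivity is valued in control design because one controller can serve a whole class of plants. The Krasovskii passivity based controller (PBC) of Kawano, Kosaraju, and Scherpen [1] is a strong instance. For a plant that is differentially passive with a constant metric, it injects damping without knowing the drift or the equilibrium state. This makes it attractive for power converters with uncertain loads [2], [3]. However, the output that it feeds back contains the derivative of the state.

The derivative is described in [2, Remark 7] as the cost of robustness, and there are several partial ways around it. If the passive output is a total derivative, it can be integrated [2, Remark 8], [4]. For a constant positive definite metric, this happens only for constant input vector fields [1, Section II-E]. Integrating factors are used in [2] for output shaping, which needs equilibrium data, as do shifted PBCs [1], [6]. Differences replace derivatives in [5], where the analysis concerns a discretized plant. Filtered derivatives have been justified for Lagrangian systems [7] and for a given linear plant [8]. To our knowledge, it has not been decided whether a sufficiently elaborate filter or observer can retain the robustness of the Krasovskii PBC.

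We show that in general no smooth finite-dimensional one can. The argument does not assume that the controller has a storage function. The contributions, all for a constant metric and an unknown drift that may involve unmeasured states, are as follows:

- we bound the rank of the transfer function of any finite-dimensional, time-invariant $C^2$ controller that satisfies the regularity conditions of Assumption II.1 and has no small oscillation with strictly passive bilinear plants;
- for one input without an integrating factor, the bound is zero, so such a controller cannot move any pole of the plant;
- full rank is locally attainable exactly under the Frobenius condition, and then one controller state per input suffices;
- without any integrability condition, a controller with one delay, built from the generalized incremental passivity of [1], gives global convergence for every strictly passive plant of the class.

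Testing a system against resonant passive environments is familiar from converse passivity theorems [9], [10]. The obstruction found here is invisible to the linearization. It comes from power exchange between frequencies, in the spirit of Manley and Rowe [11], and we detect it in a second order Volterra kernel [12]. The delayed controller has the form of the delayed feedback in [13], [14].

Section II proves the obstruction. Section III gives the two derivative-free designs. Section IV applies the results to two converters, and Section V concludes.

*Notation:* We write $\mathrm i$ for the imaginary unit, $\bar v$ for the conjugate, and $v^{\mathsf H}$ for the conjugate transpose. The conjugate of a preceding term is abbreviated "c.c.". For $P\succeq0$, let $|v|_P^2:=v^\top Pv$. A signal of period $2\pi/\nu$ has the Fourier series $\sum_j\hat x_je^{\mathrm ij\nu t}$. The rank of a rational matrix means its normal rank.

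## II. Analysis of Derivative-Free Controllers

### A. Preliminaries

A *plant* is a system

$$
\dot X=g_0(X)+\begin{bmatrix}g(x)\\0\end{bmatrix}u,\qquad X=(x,w)\in\mathbb R^n\times\mathbb R^{n_w},\quad u\in\mathbb R^m,\tag{1}
$$

where $x$ is measured, $w$ is not, and $n_w\ge0$. The columns $g_1,\dots,g_m$ of $g$ and the $C^1$ drift $g_0$ satisfy

$$
g_a(x)=J_ax+b_a,\quad J_a=-J_a^\top,\qquad
\frac{\partial g_0}{\partial X}+\Big(\frac{\partial g_0}{\partial X}\Big)^{\!\top}\preceq-2\mu I\tag{2}
$$

for some $\mu\ge0$. A vector field with a skew-symmetric Jacobian is affine. Hence (2) is exactly the condition of [1] for differential passivity of (1) with the storage function $|\delta X|^2/2$. Any constant positive definite metric becomes the identity in suitable linear coordinates. The desired constant input is absorbed into $g_0$, which preserves (2), so we take it to be zero.

The matrix $g$ is fixed and known, whereas $g_0$ and $n_w$ are unknown. A plant is *strictly passive*, or *strict*, if $\mu>0$. It is *bilinear* if $g_0$ is affine. For $u=0$, a strict plant has a unique equilibrium $X^*=(x^*,w^*)$, which is globally exponentially stable.

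Direct computation from (2) gives the Krasovskii passivity and the generalized incremental passivity of [1]:

$$
\frac{d}{dt}\frac{|\dot X|^2}{2}\le-\mu|\dot X|^2+\dot u^\top y_K,\qquad y_K:=g^\top(x)\dot x,\tag{3}
$$

$$
\frac{d}{dt}\frac{|X-X'|^2}{2}\le-\mu|X-X'|^2+(u-u')^\top h_I(x,x').\tag{4}
$$

Here $(X',u')$ is a second trajectory, and

$$
h_I(x,x'):=g^\top(x')(x-x')=g^\top(x)(x-x').
$$

The first order Krasovskii PBC of [1] is

$$
K_2\dot u=-K_3u-y_K,\qquad K_2,K_3\succ0.\tag{5}
$$

For $W(X,u):=(|\dot X|^2+|u|_{K_3}^2)/2$, it yields

$$
\dot W\le-\mu|\dot X|^2-\dot u^\top K_2\dot u.\tag{6}
$$

For a strict plant, $W$ is radially unbounded because $|\dot X|\ge\mu|X-X^*|-|g(x^*)u|$. By LaSalle's principle, (5) makes $(X^*,0)$ globally asymptotically stable for every strict plant. It also damps plants that are not strict; see Proposition III.3.

We compare (5) with the general derivative-free controller

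$$
\dot z=\phi(z,x),\qquad u=\psi(z,x),\tag{7}
$$

where $z$ has any finite dimension. The functions $\phi,\psi$ are of class $C^2$ near a *rest point* $(z^\circ,x^\circ)$, at which both vanish. Let $(A,B,C,D)$ be the linearization there, and put

$$
\mathcal K(s):=C(sI-A)^{-1}B+D,\qquad G:=g(x^\circ).
$$

**Assumption II.1.** The matrix $G$ has full column rank, $(C,A)$ is detectable, and $[A\ \ B]$ has full row rank. ◁

The last two conditions hold whenever the rest point belongs to an exponentially stable equilibrium of the closed loop with at least one plant. Indeed, unobservable and uncontrollable eigenvalues of the controller remain eigenvalues of the closed loop. Integral action is allowed.

The following requirement is much weaker than the guarantee provided by (5).

**Definition II.2.** The controller (7) is *safe* at $(z^\circ,x^\circ)$ if this point has a neighborhood $\mathcal N$ with the following property. For every strict bilinear plant with $n_w\le8$ and $(z^\circ,x^*)\in\mathcal N$, every periodic closed-loop solution with $(z(t),x(t))\in\mathcal N$ for all $t$ has constant $x$. ◁

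The output $y_K$ is obtained by evaluating the one-forms $\omega_a:=g_a^\top(x)dx$ on $\dot x$. Define

$$
\mathcal D(x):=\ker g^\top(x),\qquad \Omega(v,v'):=\big(v'^\top J_av\big)_{a=1}^m.\tag{8}
$$

The map $\Omega$ is skew-symmetric, and we extend it bilinearly to complex vectors. We have $d\omega_a=2\Omega_a$.

We use the Frobenius theorem [15] in the following form. On an open set where $g$ has full column rank, $\mathcal D$ is involutive if and only if $\Omega$ vanishes on $\mathcal D(x)\times\mathcal D(x)$ at every point. In that case, locally, $g^\top=\Lambda\,\partial\theta/\partial x$ for a smooth $\mathbb R^m$-valued function $\theta$ and a smooth nonsingular matrix $\Lambda$.

### B. Periodic Responses and Resonant Plants

In this subsection and the next, Assumption II.1 is in force, and coordinates are translated so that $(z^\circ,x^\circ)=0$.

Call $\nu>0$ *nonresonant* if no $\mathrm ij\nu$ with $j\in\mathbb Z\setminus\{0\}$ is an eigenvalue of $A$. This excludes only countably many values. For such $\nu$, let $\mathcal C^0$ and $\mathcal C^1$ be the Banach spaces of continuous and continuously differentiable signals of period $2\pi/\nu$. For small $p=(z,x)\in\mathcal C^1\times\mathcal C^0$, define

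$$
\mathcal F(p):=\dot z-\phi(z,x).
$$

The first lemma corrects approximate periodic responses of the controller to exact ones.

**Lemma II.3.** There is a Lipschitz map $\Pi$, defined on an open ball $\mathcal B$ about the origin of $\mathcal C^1\times\mathcal C^0$, such that

$$
\mathcal F(\Pi(p))=0,\qquad\|\Pi(p)-p\|\le\mathrm{const}\cdot\|\mathcal F(p)\|,
$$

and the $x$-component of $\Pi(p)-p$ is constant in time.

*Proof:* The map $\mathcal F$ is of class $C^1$, and $\mathcal F'(0)(z,x)=\dot z-Az-Bx$. Given $r\in\mathcal C^0$, set $\hat z_j=(\mathrm ij\nu I-A)^{-1}\hat r_j$ for $j\ne0$. Choose $\hat z_0$ and a constant $x$, linearly in $\hat r_0$, such that $-A\hat z_0-Bx=\hat r_0$. The series for $z$ converges absolutely by the Cauchy–Schwarz inequality, and $\dot z=Az+Bx+r$. This defines a bounded right inverse $\mathcal R$ of $\mathcal F'(0)$ whose $x$-component is constant.

By the implicit function theorem, $\mathcal F(p+\mathcal Rr)=0$ has a $C^1$ solution $r(p)$ with $r(0)=0$. Near the origin, $\mathcal F'(\cdot)\mathcal R$ is within $1/2$ of the identity, so $\|r(p)\|\le2\|\mathcal F(p)\|$. Take $\Pi(p):=p+\mathcal Rr(p)$. ∎

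Let $(z,x)$ be a zero of $\mathcal F$ for which $x$ is a trigonometric polynomial. Put $u=\psi(z,x)$ and $F:=g(x)u=Gu+\sum_au_aJ_ax$. Up to a factor of two, the power delivered at the $j$th harmonic is

$$
P_j:=\operatorname{Re}\hat x_j^{\mathsf H}\hat F_j
=\operatorname{Re}\Big\{(G^\top\hat x_j)^{\mathsf H}\hat u_j+\sum_l\hat u_{j-l}^\top\,\Omega\big(\hat x_l,\overline{\hat x_j}\big)\Big\}.\tag{9}
$$

If every harmonic of $x$ receives positive power, a passive plant can close the loop.

**Lemma II.4.** Let $p^0=(z^0,x^0)\in\mathcal B$ be a zero of $\mathcal F$ with

$$
x^0=v_0+\sum_{j\in\mathcal S}\big(v_je^{\mathrm ij\nu t}+\text{c.c.}\big),
$$

where $\mathcal S$ is a finite nonempty set of positive integers. Suppose that $P_j>0$ for all $j\in\mathcal S$. Then there are strict bilinear plants with $n_w=2|\mathcal S|$ and $x^*$ arbitrarily close to $v_0$, whose closed loops have periodic solutions with $(z,x)$ arbitrarily close to $p^0$.

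*Proof:* Identify $\mathbb C^{\mathcal S}$ with the Euclidean space $\mathbb R^{2|\mathcal S|}$. Define the real matrix $E$ by $Ey:=\sum_{j\in\mathcal S}(v_jy_j+\text{c.c.})$, so that $(E^\top F)_j=2v_j^{\mathsf H}F$. For small $\gamma>0$, let $E_0:=(I-\gamma^2EE^\top)^{1/2}$. Consider

$$
\begin{aligned}
\dot y_0&=-\gamma^{-2}y_0+E_0F,\\
\dot y_j&=(\mathrm ij\nu-\gamma^2R_j)y_j+2\gamma v_j^{\mathsf H}F,\quad j\in\mathcal S,\\
x&=x^*+E_0y_0+\gamma Ey,
\end{aligned}\tag{10}
$$

where $y_0\in\mathbb R^n$, and $R_j\in\mathbb C$ and $x^*\in\mathbb R^n$ are constants to be chosen.

The rows of $[E_0\ \ \gamma E]$ are orthonormal. Complete them to an orthogonal matrix $O$, and set $X:=(x^*,0)+O(y_0,y)$. With $F=g(x)u$, the system (10) then has the form (1) with an affine drift. It is a strict plant if $\operatorname{Re}R_j>0$ for all $j$.

Let $F^0:=g(x^0)\psi(p^0)$. For $F$ in a small closed ball about $F^0$ in $\mathcal C^0$, choose $R_j:=2v_j^{\mathsf H}\hat F_j$. Then $\operatorname{Re}R_j>0$, and

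$$
f_j:=2v_j^{\mathsf H}Fe^{-\mathrm ij\nu t}-R_j
$$

has zero mean. Let $\mathcal I$ be the bounded operator that takes a zero-mean signal to its zero-mean primitive. Substitution shows that the differential equations in (10) have the periodic solution

$$
y_0(t)=\gamma^2\int_0^\infty e^{-s}E_0F(t-\gamma^2s)\,ds,
$$

$$
y_j=e^{\mathrm ij\nu t}\big(\gamma^{-1}+\gamma\zeta_j\big),\qquad \zeta_j:=(1+\gamma^2R_j\mathcal I)^{-1}\mathcal If_j.
$$

The corresponding output is

$$
x=x^0+(x^*-v_0)+\gamma^2\mathcal T_\gamma(F),\tag{11}
$$

where $\mathcal T_\gamma$ is bounded and Lipschitz on the ball, uniformly for small $\gamma$.

Now consider the map

$$
F\ \mapsto\ (z,x):=\Pi\big(z^0,\,x^0+\gamma^2\mathcal T_\gamma(F)\big)\ \mapsto\ g(x)\psi(z,x).
$$

Since $\Pi(p^0)=p^0$, its values are within $O(\gamma^2)$ of $F^0$. Its Lipschitz constant is also $O(\gamma^2)$. It therefore has a fixed point for small $\gamma$.

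At the fixed point, Lemma II.3 gives $x=x^0+\gamma^2\mathcal T_\gamma(F)+d$ with a constant $d=O(\gamma^2)$. Fix the corresponding $R_j$, and put $x^*:=v_0+d$. Then (11) holds, $F=g(x)u$, and $(z,x)$ satisfies (7). This is a periodic closed-loop solution, and $(z,x)\to p^0$ as $\gamma\to0$. ∎

We use Lemma II.4 through the following consequence.

**(S)** If the controller is safe, no sufficiently small zero of $\mathcal F$ of the form in Lemma II.4, with $|\mathcal S|\le4$, has $P_j>0$ for all $j\in\mathcal S$.

### C. Safety and Integrability

The main result says that a safe controller cannot act in the input directions in which the Frobenius condition fails.

**Theorem II.5.** Suppose that the controller (7) satisfies Assumption II.1 and is safe at $(z^\circ,x^\circ)$. Then there is a rational $m\times m$ matrix $k(s)$ such that

$$
\mathcal K(s)=-k(s)G^\top,\qquad k(s)\,\Omega(v,v')\equiv0\quad\text{for all }v,v'\in\mathcal D(x^\circ).\tag{12}
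$$

In particular,

$$
\operatorname{rank}\mathcal K\le m-\dim\operatorname{span}\{\Omega(v,v'):v,v'\in\mathcal D(x^\circ)\}.
$$

*Proof:* Write $\mathcal D$ for $\mathcal D(x^\circ)$ and $\mathcal D_{\mathbb C}$ for its complexification.

*Step 1: First order.* Let $\nu$ be nonresonant and $v\in\mathbb C^n$. Apply $\Pi$ to

$$
\varepsilon\big((\mathrm i\nu I-A)^{-1}Bv,\ v\big)e^{\mathrm i\nu t}+\text{c.c.},
$$

on which $\mathcal F=O(\varepsilon^2)$. By (9),

$$
P_1=\varepsilon^2\operatorname{Re}\{(G^\top v)^{\mathsf H}\mathcal K(\mathrm i\nu)v\}+O(\varepsilon^3).
$$

By (S), the coefficient of $\varepsilon^2$ is nonpositive for all $v$.

Replace $v$ by $v+tv'$ with $v'\in\mathcal D_{\mathbb C}$ and $t\in\mathbb C$. The coefficient is real-affine in $t$ and bounded above, so $(G^\top v)^{\mathsf H}\mathcal K(\mathrm i\nu)v'=0$. Since $G^\top$ is onto, $\mathcal K(\mathrm i\nu)v'=0$. By rationality, the first identity in (12) holds with $k:=-\mathcal KG(G^\top G)^{-1}$.

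Moreover, $k(\mathrm i\nu)+k(\mathrm i\nu)^{\mathsf H}\succeq0$, which implies

$$
\ker k(\mathrm i\nu)=\ker k(\mathrm i\nu)^{\mathsf H}\tag{13}
$$

for every nonresonant $\nu$. Note that positive integer multiples of a nonresonant frequency are nonresonant.

*Step 2: Second order.* Choose $L$ such that $A_L:=A+LC$ is Hurwitz, and let $Z(s):=(sI-A_L)^{-1}(B+LD)$. For $v\in\mathcal D_{\mathbb C}$, the identity $\mathcal K(s)v\equiv0$ gives $(sI-A)^{-1}Bv\equiv Z(s)v$. Hence

$$
(sI-A)Z(s)v=Bv,\qquad CZ(s)v+Dv=0\tag{14}
$$

on the whole imaginary axis.

Put $V(\alpha)v:=(Z(\mathrm i\alpha)v,v)$. Let $\phi''$ and $\psi''$ be the second derivatives at the origin, extended as symmetric complex bilinear maps. Define

$$
Q(\alpha,\beta)[v,v']:=\Big(C\big(\mathrm i(\alpha+\beta)I-A\big)^{-1}\phi''+\psi''\Big)\big[V(\alpha)v,\,V(\beta)v'\big].\tag{15}
$$

Let $\eta$ be a real trigonometric polynomial with values in $\mathcal D$, and put $p_1:=\sum_lV(l\nu)\hat\eta_le^{\mathrm il\nu t}$. By (14), $p_1$ solves the linearized controller equation with zero output.

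Let $\xi$ be another real trigonometric polynomial. After adjusting its mean as in Lemma II.3, the equation

$$
\dot z_2=Az_2+B\xi+\tfrac12\phi''[p_1,p_1]
$$

has a periodic solution. Put $p_2:=(z_2,\xi)$. Then $\mathcal F(\varepsilon p_1+\varepsilon^2p_2)=o(\varepsilon^2)$.

Thus $\Pi(\varepsilon p_1+\varepsilon^2p_2)$ is an exact periodic response. Its $x$-component differs from $\varepsilon\eta+\varepsilon^2\xi$ by a constant of size $o(\varepsilon^2)$. Its output is $u=\varepsilon^2\sum_jU_je^{\mathrm ij\nu t}+o(\varepsilon^2)$, where $U_{-j}=\overline{U_j}$ and, for $j\ne0$,

$$
U_j=-k(\mathrm ij\nu)\Xi_j+\frac12\sum_lQ\big(l\nu,(j-l)\nu\big)[\hat\eta_l,\hat\eta_{j-l}],\qquad\Xi_j:=G^\top\hat\xi_j.\tag{16}
$$

Finitely many vectors $\Xi_j\in\mathbb C^m$, $j>0$, can be prescribed freely. Since $G^\top\eta=0$, (9) gives

$$
\lim_{\varepsilon\to0}\frac{P_j}{\varepsilon^4}
=\operatorname{Re}\Big\{U_j^{\mathsf H}\Xi_j+\sum_lU_{j-l}^\top\,\Omega\big(\hat\eta_l,\overline{\hat\eta_j}\big)\Big\}.\tag{17}
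$$

*Step 3: One tone and an offset.* Take $\eta=v_0+(ve^{\mathrm i\nu t}+\text{c.c.})$ with $v_0\in\mathcal D$ and $v\in\mathcal D_{\mathbb C}$. Let the only positive harmonic of $\xi$ be the first, so that $\mathcal S=\{1\}$.

In (17) with $j=1$, the term $l=-1$ vanishes because $\Omega(\bar v,\bar v)=0$. The term $l=1$ is purely imaginary because $U_0$ is real and $\Omega(v,\bar v)$ is purely imaginary. Hence (S) gives

$$
\operatorname{Re}\Big\{\big(Q(\nu,0)[v,v_0]-k(\mathrm i\nu)\Xi_1\big)^{\mathsf H}\big(\Xi_1-\Omega(v,v_0)\big)\Big\}\le0
$$

for all $\Xi_1$. The left side attains its maximum, zero, at $\Xi_1=\Omega(v,v_0)$. Its gradient vanishes there, so the first factor is zero at that point. By bilinearity,

$$
Q(\nu,0)[v,v']=k(\mathrm i\nu)\,\Omega(v,v')\qquad\text{for all }v,v'\in\mathcal D_{\mathbb C}.\tag{18}
$$

*Step 4: Three tones.* Fix $v\in\mathcal D_{\mathbb C}$, and put

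$$
c:=\Omega(v,\bar v),\qquad q(\alpha,\beta):=Q(\alpha,-\beta)[v,\bar v].
$$

We claim that $q(\alpha,\beta)$ and $k(\mathrm i(\alpha-\beta))c$ are linearly dependent over $\mathbb R$, for all real $\alpha,\beta$ at which these expressions are defined. Their real Gram determinant $\Theta(\alpha,\beta)$ is a rational function, so the claim is that $\Theta\equiv0$.

Suppose otherwise. Then $\Theta(\alpha+\beta,\alpha)\,\Theta(\alpha,\beta)\,\Theta(\alpha+\beta,\beta)$ is a nonzero rational function. A nonzero polynomial vanishes identically on only finitely many lines $\alpha=N\beta$. Hence there are an integer $N\ge4$ and a nonresonant $\nu$ such that $\Theta\ne0$ at the three points

$$
((N+1)\nu,\,N\nu),\qquad(N\nu,\,\nu),\qquad((N+1)\nu,\,\nu).
$$

Denote the values of $q$ at these points by $q_1$, $q_{N-1}$, and $q_N$, respectively. Take

$$
\eta=\sum_{l\in\{1,N,N+1\}}\big(ve^{\mathrm il\nu t}+\text{c.c.}\big),
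$$

and let $\xi$ have the positive harmonics $d\in\{1,N-1,N\}$. Thus $\mathcal S=\{1,N-1,N,N+1\}$.

Since $N\ge4$, each such $d$ is a sum of two elements of $\{\pm1,\pm N,\pm(N+1)\}$ in exactly one way, up to order. Therefore (16) reads $U_d=q_d-k(\mathrm id\nu)\Xi_d$. Define

$$
\Gamma_d:=\operatorname{Re}U_d^{\mathsf H}\Xi_d,\qquad Y_d:=\operatorname{Re}U_d^\top c=-\operatorname{Re}U_d^{\mathsf H}c.
$$

In (17), the terms with $l<0$ vanish, and the term $l=j$ is purely imaginary. The limits for $j=1,\,N-1,\,N,\,N+1$ are, in this order,

$$
\Gamma_1-Y_{N-1}-Y_N,\qquad\Gamma_{N-1},\qquad\Gamma_N+Y_{N-1}-Y_1,\qquad Y_1+Y_N.\tag{19}
$$

We show that, for each $d$, the image of $\Xi_d\mapsto(\Gamma_d,Y_d)$ contains a neighborhood of the origin of $\mathbb R^2$. Write $k$ for $k(\mathrm id\nu)$, and recall that $q_d$ and $kc$ are independent over $\mathbb R$.

- Suppose that $q_d=k\Xi^0$ for some $\Xi^0$. For $\Xi_d=\Xi^0-r$, we have $\Gamma_d=\operatorname{Re}r^{\mathsf H}k^{\mathsf H}\Xi^0+O(|r|^2)$ and $Y_d=-\operatorname{Re}r^{\mathsf H}k^{\mathsf H}c$. By (13), $k^{\mathsf H}\Xi^0$ and $k^{\mathsf H}c$ are independent over $\mathbb R$. The map is thus a submersion at $r=0$, where its value is zero.
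- Suppose that $q_d\notin\operatorname{im}k$. By (13), there is $r\in\ker k=\ker k^{\mathsf H}$ with $q_d^{\mathsf H}r=1$. Since $k^{\mathsf H}c\ne0$, we can give $Y_d$ any value. Adding $tr$, $t\in\mathbb R$, to $\Xi_d$ then leaves $U_d$ unchanged and adds $t$ to $\Gamma_d$.

For small $\delta>0$, we can therefore arrange

$$
\Gamma_1=\Gamma_{N-1}=\Gamma_N=2\delta,\qquad Y_1=\delta,\qquad Y_{N-1}=Y_N=0.
$$

The numbers (19) become $2\delta,2\delta,\delta,\delta$. This contradicts (S) and proves the claim.

*Step 5: Poles of the second order kernel.* Suppose that $k(s)\Omega(v_1,v_2)\not\equiv0$ for some $v_1,v_2\in\mathcal D$. Take $v=v_1+\mathrm iv_2$, so that $c=-2\mathrm i\,\Omega(v_1,v_2)$. Choose a nonresonant $\nu$, larger than twice the spectral radius of $A_L$, such that $e:=k(\mathrm i\nu)c\ne0$. Define

$$
\rho(\beta):=e^{\mathsf H}q(\beta+\nu,\beta)/|e|^2.
$$

By (15), $\rho$ depends on $\beta$ only through $Z(\mathrm i(\beta+\nu))$ and $Z(-\mathrm i\beta)$. It is therefore a rational function of $\beta\in\mathbb C$ that is bounded at infinity.

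Its possible poles are $-\mathrm i\lambda-\nu$ and $\mathrm i\lambda'$, where $\lambda,\lambda'$ are eigenvalues of $A_L$. Poles of the first kind lie in the open upper half-plane and have real part less than $-\nu/2$. Poles of the second kind lie in the open lower half-plane and have real part greater than $-\nu/2$. Thus the conjugate of a pole is never a pole.

By Step 4, however, $\rho$ is real on the real axis, so its set of poles is closed under conjugation. Hence $\rho$ has no poles and is constant. On the other hand, (18) gives

$$
q(\nu,0)=e,\qquad q(0,-\nu)=Q(\nu,0)[\bar v,v]=-e.
$$

Thus $\rho(0)=1$ and $\rho(-\nu)=-1$, a contradiction. ∎

For one input, the obstruction reduces to a rank test that does not depend on the operating point.

**Corollary II.6.** Let $m=1$ and $g(x)=Jx+b$.

(a) If $\operatorname{rank}[J\ \ b]\le2$, then $\mathcal D$ is involutive wherever $g\ne0$.

(b) If $\operatorname{rank}[J\ \ b]\ge3$, then every safe controller (7) satisfying Assumption II.1 has $\mathcal K\equiv0$.

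(c) Let $\operatorname{rank}[J\ \ b]\ge3$. Suppose that one plant has, for $u=0$, an equilibrium $X^*$ with $g(x^*)\ne0$ that is not exponentially stable. If a controller (7) with rest point $(z^\circ,x^*)$ makes $(X^*,z^\circ)$ exponentially stable, then it is not safe there.

*Proof:* Let $G=g(x^\circ)\ne0$ and $\mathcal V:=\operatorname{im}[J\ \ b]=\operatorname{im}J+\mathbb RG$. If $\Omega$ vanishes on $G^\perp\times G^\perp$, then $JG^\perp\subset\mathbb RG$, so $\mathcal V=\operatorname{span}\{G,JG\}$.

Conversely, $\Omega(v,v')$ depends only on the orthogonal projections of $v,v'$ onto $\mathcal V$. If $\dim\mathcal V\le2$ and $v,v'\perp G$, these projections are parallel, so $\Omega(v,v')=0$. This proves (a), and (b) follows from Theorem II.5.

In (c), Assumption II.1 holds. If $\mathcal K\equiv0$, the characteristic polynomial of the linearized closed loop is the product of those of the plant and the controller, so it is not Hurwitz. Hence (b) applies. ∎

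**Remark II.7.** The oscillations are small in $(z,x,u)$, so saturating the input does not remove them. The unmeasured states need not be small, and we do not claim that the periodic solution is attractive. The plant depends on the controller, and its $\mu$ may be small. The theorem therefore does not exclude designs for a known plant or for a restricted family of drifts. ◁

## III. Derivative-Free Controller Designs

### A. Krasovskii Passivity based Controllers

In the involutive case, the derivative can be removed by letting the gain $K_2$ depend on the state. The integrating factor is the one used for output shaping in [2], but no equilibrium data are needed here.

Suppose that $g^\top=\Lambda\,\partial\theta/\partial x$ on an open set $\mathcal U$, with $\theta,\Lambda$ smooth and $\Lambda+\Lambda^\top\succ0$. For $\kappa>0$ and $K_3\succ0$, consider

$$
u=z-\kappa\theta(x),\qquad\dot z=-\kappa\Lambda^{-1}(x)K_3u.\tag{20}
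$$

**Theorem III.1.** The following two statements hold.

(a) For every strict plant, every solution of (1) and (20) whose $x$-component stays in a compact subset of $\mathcal U$ satisfies $(X,u)\to(X^*,0)$.

(b) Let $g$ have full column rank on an open set $\mathcal O$. Then $\mathcal D$ is involutive on $\mathcal O$ if and only if, for every $x^\circ\in\mathcal O$, some controller (7) has a rest point $(z^\circ,x^\circ)$ at which it satisfies Assumption II.1, is safe, and has $\operatorname{rank}\mathcal K=m$. In that case, $m$ controller states suffice.

*Proof:* Differentiating $u$ in (20) gives $\kappa^{-1}\Lambda(x)\dot u=-K_3u-y_K$. Thus (6) holds with $K_2=\Lambda(x)/\kappa$. The solution is bounded because $W$ is radially unbounded. Also, $\dot W=0$ forces $\dot X=0$ and $\dot u=0$, hence $u=0$ and $X=X^*$. LaSalle's principle gives (a).

For (b), if $\operatorname{rank}\mathcal K=m$, then $k(s)$ is invertible. By (12), $\Omega$ vanishes on $\mathcal D(x^\circ)\times\mathcal D(x^\circ)$. Since $x^\circ$ is arbitrary, $\mathcal D$ is involutive.

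Conversely, the Frobenius theorem provides $\theta$ and $\Lambda$ near $x^\circ$. Replacing $\theta$ by $\Lambda(x^\circ)\theta$, we may assume $\Lambda(x^\circ)=I$, so $\Lambda+\Lambda^\top\succ0$ nearby. The controller (20) is safe at $(\kappa\theta(x^\circ),x^\circ)$ by (a). Its matrix $A=-\kappa K_3$ is Hurwitz, and $\mathcal K(s)=-s(\kappa^{-1}sI+K_3)^{-1}G^\top$ has rank $m$. ∎

### B. Incremental Passivity based Controllers

Theorem II.5 relies on the kernel $Q$ being rational, which suggests using a delay. We apply (4) to a trajectory and its own time shift, as is done for discrete-time systems in [5].

For $\tau>0$, write $\Delta u(t):=u(t)-u(t-\tau)$, and similarly for $X$ and $x$. Consider

$$
K_2\Delta u(t)=-\tau K_3u(t)-h_I\big(x(t),x(t-\tau)\big),\qquad K_2,K_3\succ0.\tag{21}
$$

This determines $u(t)$ from $x(t)$, $x(t-\tau)$, and $u(t-\tau)$. The initial histories are bounded and piecewise continuous.

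**Theorem III.2.** Let $g$ be any matrix of the form (2), and let $\tau>0$. For every strict plant, all solutions of (1) and (21) exist on $[0,\infty)$ and satisfy $(X,u)\to(X^*,0)$.

*Proof:* From (4) with $(X',u')=(X^*,0)$ and Young's inequality,

$$
\frac d{dt}|X-X^*|^2\le-\mu|X-X^*|^2+\frac{\|g(x^*)\|^2}{\mu}|u|^2.\tag{22}
$$

The function $h_I(x,x')$ is affine in $x$. Hence, on each successive interval of length $\tau$, $u(t)$ is an affine function of $x(t)$ with known bounded coefficients. Then (22) excludes finite escape.

For $t\ge\tau$, define

$$
W_\tau(t):=\frac12|\Delta X(t)|^2+\frac\tau2\int_{t-\tau}^t|u(s)|_{K_3}^2\,ds.
$$

By (4) and (21), almost everywhere,

$$
\dot W_\tau\le-\mu|\Delta X|^2-|\Delta u|_{K_2}^2-\frac\tau2|\Delta u|_{K_3}^2.
$$

Thus $\Delta X$ and $\Delta u$ are square integrable, and $\int_{t-\tau}^t|u|^2ds$ is bounded. By (22), $X$ is bounded. It follows that $h_I=g^\top(x)\Delta x$ is square integrable, and by (21) so is $u$.

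Now (22) gives $X\to X^*$, and hence $h_I\to0$. Finally,

$$
u(t)=(K_2+\tau K_3)^{-1}\big(K_2u(t-\tau)-h_I\big),
$$

and $(K_2+\tau K_3)^{-1}K_2$ has spectral radius less than one. Therefore $u\to0$. ∎

At any constant state $x^\circ$, the controllers (5), (20), and (21) have transfer functions of the same form:

$$
\mathcal K(s)=-\sigma(s)\big(K_2\sigma(s)+K_3\big)^{-1}G^\top.
$$

Here $\sigma(s)=s$ for (5) and (20), with $K_2=\Lambda(x^\circ)/\kappa$ in the latter, and $\sigma(s)=(1-e^{-s\tau})/\tau$ for (21). All three provide the damping that Corollary II.6(c) rules out for safe controllers (7) in the nonintegrable case.

**Proposition III.3.** Consider a plant, not necessarily strict, with $g_0(X^*)=0$ and linearization $(A_p,B_p)$. For (20), assume $x^*\in\mathcal U$. Suppose that $(B_p^\top,A_p)$ is detectable and that $\sigma$ vanishes at no eigenvalue of $A_p$. Then the linearized closed loop has no characteristic root with $\operatorname{Re}s\ge0$.

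*Proof:* A mode $e^{st}(X_0,u_0)$ satisfies

$$
sX_0=A_pX_0+B_pu_0,\qquad(K_2\sigma+K_3)u_0=-\sigma B_p^\top X_0.
$$

Let $\operatorname{Re}s\ge0$, so that $\operatorname{Re}\sigma\ge0$. If $\sigma=0$, then $u_0=0$, and $X_0=0$ by hypothesis. Otherwise, $A_p+A_p^\top\preceq0$ gives

$$
0\le|X_0|^2\operatorname{Re}s\le\operatorname{Re}u_0^{\mathsf H}B_p^\top X_0=-\operatorname{Re}u_0^{\mathsf H}(K_2+K_3/\sigma)u_0.
$$

Hence $u_0=0$ and $B_p^\top X_0=0$. Detectability gives $X_0=0$. ∎

## IV. Example

First, consider the normalized DC-Zeta converter of [1], with duty ratio $u$ and desired value $u^*$. In the coordinates used there, its Krasovskii passive output is

$$
y_K=(1+x_2)(\dot x_1+\dot x_3)-(x_1+x_3)\dot x_2=(1+x_2)^2\frac d{dt}\frac{x_1+x_3}{1+x_2}.
$$

On the half-space $x_2>-1$, the controller (20) becomes

$$
u=u^*+z-\kappa\frac{x_1+x_3}{1+x_2},\qquad\dot z=-\frac{\kappa K_3(u-u^*)}{(1+x_2)^2}.
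$$

It uses neither $\dot x$ nor the parameters $\alpha_1,\alpha_2,\alpha_3$ of that model.

Second, consider the averaged quadratic buck converter [16]:

$$
\begin{aligned}
L_1\dot I_1&=-V_1+uV_s,&C_1\dot V_1&=I_1-uI_2,\\
L_2\dot I_2&=uV_1-V_2,&C_2\dot V_2&=I_2-V_2/R.
\end{aligned}
$$

In the coordinates $x=(\sqrt{L_1}I_1,\sqrt{C_1}V_1,\sqrt{L_2}I_2,\sqrt{C_2}V_2)$, it satisfies (2), and

$$
\omega=V_s\,dI_1+V_1\,dI_2-I_2\,dV_1.
$$

For $V_s\ne0$, the field $g$ never vanishes and $\operatorname{rank}[J\ \ b]=3$. Corollary II.6(b) therefore applies at every operating point.

The oscillating plants have a circuit interpretation. Subtracting the lossless drift of the unloaded converter from a strict affine drift leaves a strict affine drift. Each such plant is thus the ideal converter connected, at its four storage elements, to a strictly passive linear multiport with constant sources. The multiport has at most eight states and may be nonreciprocal.

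As a particular controller, replace the derivative in (5) by a filtered one, with $\tilde u=u-u^*$:

$$
K_2\dot{\tilde u}=-K_3\tilde u-g^\top(x)\frac{x-\chi}{T},\qquad T\dot\chi=x-\chi.
$$

Its matrix $A$ is Hurwitz, and

$$
k(s)=\frac{s}{(K_2s+K_3)(Ts+1)}
$$

is positive real. It therefore passes the small-signal passivity test at every operating point. Nevertheless, since $k\not\equiv0$, it is not safe for any $T>0$. In contrast, (5) and (21) give global convergence with all of these multiports.

## V. Conclusion

For a constant metric and an unknown passive drift with unmeasured states, the need for a derivative in Krasovskii passivity based control is decided by the Frobenius condition. When the condition holds, a controller with one state per input removes the derivative locally. When it fails, no finite-dimensional, time-invariant $C^2$ controller satisfying Assumption II.1 combines safety with damping of full rank, while one delay gives both damping and global convergence. It remains open whether nonsmooth or time-varying finite-dimensional controllers can avoid the obstruction, and whether it persists when there are no unmeasured states.
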